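# A superlinear lower bound for a symmetric submodular global constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Magos and Mourtos represent the cumulative constraint on identical tasks by a submodular/supermodular system whose right-hand sides depend only on cardinality. We ask how far such systems can be shortened by auxiliary variables. We consider $n$ identical unit tasks and $d\le n$ periods of unit capacity, followed by one period of unlimited capacity. This is also the constraint alldifferent_except_0. For $d\le n/\log n$ its convex hull has only $2^{O(n)}$ faces, so face counting, which is tight for the permutahedron, gives only a linear bound. We prove that every linear extended formulation has $\omega(n)$ inequalities if $d=n^{1-o(1)}$, and $\Omega(n\log\log\log n)$ inequalities if $d\ge n/2^{\sqrt{\log n}}$. In contrast, $(2+o(1))n$ inequalities suffice if $d=o(n^{1/40})$.

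**Keywords** Polymatroid · Global constraint · Cumulative · Extension complexity

## 1 Introduction

A solver that combines Constraint Programming with Linear Programming needs linear descriptions of its global constraints that are both tight and short. Tight descriptions were given by Williams and Yan [15] for *alldifferent* and, following Hooker and Yan [9], by Magos and Mourtos [12] for *cumulative* with identical tasks. In both cases the convex hull is given by a system
$$f(K)\le x(K)\le g(K),\qquad K\subseteq N,$$
where $f$ is supermodular, $g$ is submodular, and both depend only on $|K|$. We call such a system *symmetric*. The authors of [12] propose that further global constraints be examined through submodularity.

These systems have exponentially many rows, but auxiliary variables shorten them. Goemans [6] used sorting networks to describe the permutahedron by $O(n\log n)$ inequalities, where $n=|N|$. The extension by Kaibel and Pashkovich [10] covers every symmetric system. Goemans also showed that his bound is optimal, because a formulation needs at least as many inequalities as the logarithm of the number of faces. Stronger lower bounds are known in other settings: for some matroid polytopes [14], for the spanning tree polytope [17], and for formulations of the permutahedron that must themselves be invariant under permutations [13]. We know of no earlier lower bound for unrestricted formulations of a symmetric system that exceeds the face-counting bound by more than a constant factor. One might therefore hope that a symmetric system with $2^{O(n)}$ faces can always be written with $O(n)$ inequalities.

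We show that this fails after one small change to the model of [12], namely a final period of unlimited capacity. Section 3 introduces this constraint and counts its faces. Section 4 proves the lower bound, which exceeds the face-counting bound by a factor $\Omega(\log\log\log n)$ when there are $d=\lfloor n/\log n\rfloor$ ordinary periods. Section 5 shows that the size is linear when $d=o(n^{1/40})$. In particular, Alekseev's bound [1] of $(n-d)\log(d+1)$ comparators for a network that selects the $d$ largest of $n$ inputs does not carry over to general formulations.

## 2 Background

Throughout, $N=\{1,\dots,n\}$, $x(K)=\sum_{j\in K}x_j$, and logarithms are binary.

### 2.1 Polytopes and formulations

An *extended formulation* of a polyhedron $P$ is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto $P$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. Coefficients may be arbitrary reals, and equations are not counted.

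The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices whose sum is $M$. It is subadditive, and it is submultiplicative under entrywise products. It is at most the number of distinct rows, and at most the number of distinct columns.

**Lemma 1** (Yannakakis [16]) *Let $V$ be a finite set of points, and let $a_ix\le b_i$ be finitely many inequalities valid for $V$. Let $M(i,v)=b_i-a_iv$ be their slack matrix.*

(a) *If each inequality is tight at some point of $V$, then $\operatorname{rk}_+M\le\operatorname{xc}(\operatorname{conv}V)$.*

(b) *If the inequalities define $\operatorname{conv}V$, then $\operatorname{xc}(\operatorname{conv}V)\le\operatorname{rk}_+M$.*

We also need a classical covering inequality.

**Lemma 2** (Hansel [7]) *Let $(X_\rho,Y_\rho)$ be finitely many pairs of disjoint subsets of $\{1,\dots,E\}$. Suppose that for all $i<e$ some $\rho$ has $i\in X_\rho$ and $e\in Y_\rho$. Then $\sum_\rho(|X_\rho|+|Y_\rho|)\ge E\log E$.*

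*Proof* For each $\rho$, delete the elements of $X_\rho$ or those of $Y_\rho$, according to an independent fair coin. At most one element survives. If $i$ occurs in $\nu_i$ pairs, it follows that $\sum_i2^{-\nu_i}\le1$. Convexity gives $\sum_i\nu_i\ge E\log E$. □

### 2.2 Submodularity

A function $g:2^N\to\mathbb R$ is *submodular* if $g(A\cup B)+g(A\cap B)\le g(A)+g(B)$ for all $A,B$. Every concave function of $|K|$ is submodular. If $g$ is submodular and non-decreasing with $g(\emptyset)=0$, then
$$\{x\ge0:x(K)\le g(K)\text{ for all }K\subseteq N\}$$
is a *polymatroid*. By Edmonds [4], each of its extreme points arises from a sequence of distinct elements $j_1,\dots,j_k$, $k\ge0$, by setting
$$x_{j_i}=g(\{j_1,\dots,j_i\})-g(\{j_1,\dots,j_{i-1}\})$$
and setting all other coordinates to zero.

## 3 The cumulative constraint with an overflow period

Let $1\le d\le n$. Each task $j\in N$ has unit length and a start time $s_j\in\{1,\dots,d+1\}$. At most one task may start in each of the periods $1,\dots,d$. Any number may start in period $d+1$, which can represent outsourcing. We call such a vector $s$ a *schedule*.

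Put $x_j=d+1-s_j$. Schedules correspond to the vectors $x\in\{0,\dots,d\}^N$ whose nonzero entries are distinct, that is, to the solutions of alldifferent_except_0 [3]. Their convex hull $P(n,d)$ is known as the *partial permutohedron* [2, 8]. Define
$$g(K)=\sum_{u=1}^d\min\{|K|,u\}.$$
The following description is known [2, 8]. It shows that the constraint has the submodular/supermodular representation property of [12], with $f=0$.

**Proposition 3** *$P(n,d)$ is the polymatroid of $g$. It is defined by*
$$x\ge0,\qquad x(N)\le g(N),\qquad x(K)\le g(K)\quad(1\le|K|<d).\tag{1}$$

*Proof* For a schedule $s$ and $u\le d$, let $A_u=\{j:s_j\le u\}$. Then $|A_u|\le u$, so
$$x(K)=\sum_{u=1}^d|K\cap A_u|\le g(K).\tag{2}$$
Conversely, the increments of $g$ are $d,d-1,\dots,1,0,\dots,0$. Hence every extreme point of the polymatroid corresponds to a schedule. Finally, $g(K)=g(N)$ for $|K|\ge d$, so the omitted inequalities follow from (1). □

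**Proposition 4** *$P(n,d)$ has at most $2^{n+1}(2n)^d$ nonempty faces.*

*Proof* Suppose that $|L|\le|K|<d$ and neither set contains the other. Each summand of $g$ is submodular, and the summand with $u=|K|$ gives a strict inequality for $K,L$. Thus
$$g(K\cup L)+g(K\cap L)<g(K)+g(L),$$
and the inequalities of $K$ and $L$ cannot both be tight at a point of $P(n,d)$.

The sets of size less than $d$ that are tight on a nonempty face therefore form a chain. A chain is determined by a sequence of $d$ tasks and a set of cardinalities, so there are at most $n^d2^d$ chains. System (1) has $n+1$ other inequalities. □

For $d\le n/\log n$, face counting thus gives no more than $O(n)$.

In terms of start times, the inequality of a set with $|K|\le d$ reads
$$s(K)\ge |K|(|K|+1)/2.\tag{3}$$
This is the supermodular inequality of [12] for unit data. For an ordering $\pi$ of $N$, let $\pi(j)$ be the position of task $j$. Then $s_j=\min\{\pi(j),d+1\}$ is a schedule, and its slack in (3) is
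$$S(K,\pi)=\sum_{j\in K}\min\{\pi(j),d+1\}-\frac{|K|(|K|+1)}2,\qquad 1\le|K|\le d.\tag{4}$$
The slack is zero when $K$ is an initial segment of $\pi$. By Lemma 1(a),
$$\operatorname{xc}(P(n,d))\ge\operatorname{rk}_+S.\tag{5}$$

*Example 1* Let $n=5$ and $d=3$, and order the tasks as $4,2,5,1,3$. Then $s=(4,2,4,1,3)$ and $x=(0,2,0,3,1)$. The sets $\{2,4\}$, $\{4,5\}$ and $\{1,2\}$ have slacks $0$, $1$ and $3$.

## 4 The lower bound for long horizons

Fix an integer $E\ge2$ such that
$$(4En/d)^{9^E}\le d.\tag{6}$$
We will show that $\operatorname{rk}_+S\ge\frac n4\log E$. Up to the end of the proof of Theorem 8, assume to the contrary that
$$S(K,\pi)=\sum_{\rho=1}^m\alpha_\rho(K)\beta_\rho(\pi),\qquad \alpha_\rho,\beta_\rho\ge0,\qquad m<\frac n4\log E.\tag{7}$$
Define
$$b=\lfloor En/d\rfloor,\qquad w_1=4b,\qquad w_e=w_{e-1}^9\quad(2\le e\le E).$$
We have $b\ge En/(2d)$ and $\log E\le2E/3$. Also $w_E\ge8$, and $w_E^9\le d$ by (6). Therefore
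$$m/b\le d/3,\qquad w_E\le d/6.\tag{8}$$

The proof has three steps. We first fix some tasks at the start of the schedule, so that small sets of the remaining tasks use few indices $\rho$. We then build sets and orderings at $E$ scales, arranged so that two tasks cannot rely on the same index at overlapping scales. This step is in the spirit of the private-element argument for cover-free families [5], but it uses the magnitudes of the slacks. Finally we count with Lemma 2.

**Lemma 5** *There are a set $N'\subseteq N$ with $|N'|\ge n-d/3$ and at most $m$ pairs of nonnegative functions $\alpha'_\rho,\beta'_\rho$ with the following properties, for every nonempty $Z\subseteq N'$ with $|Z|\le w_E$.*

(a) *The set $\Gamma(Z)=\{\rho:\alpha'_\rho(Z)>0\}$ has at most $b|Z|$ elements.*

(b) *If an ordering $\sigma$ of $N'$ places $Z$ within its first $2w_E$ positions, then*
$$\sum_\rho\alpha'_\rho(Z)\beta'_\rho(\sigma)=\Delta(Z,\sigma):=\sum_{j\in Z}\sigma(j)-\frac{|Z|(|Z|+1)}2 .$$

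*Proof* We grow a chain $\emptyset=C_0\subset C_1\subset\cdots$ and denote its last member by $C$. Call $\rho$ *used* if $\alpha_\rho(C_i)>0$ for some $i\ge1$.

Suppose there is a nonempty $Z\subseteq N\setminus C$ with $|C\cup Z|\le d$ such that more than $b|Z|$ unused indices have $\alpha_\rho(C\cup Z)>0$. Then append $C\cup Z$ to the chain, and repeat for as long as possible. At least $b|C|$ indices are used at every stage. Hence the final set satisfies $|C|\le m/b\le d/3$.

Put $N'=N\setminus C$, and order $C$ so that every $C_i$ is an initial segment. Given $\sigma$, let $\pi$ consist of this ordering followed by $\sigma$. Since $S(C_i,\pi)=0$, every used index has $\beta_\rho(\pi)=0$.

Keep only the unused indices, and set $\alpha'_\rho(Z)=\alpha_\rho(C\cup Z)$ and $\beta'_\rho(\sigma)=\beta_\rho(\pi)$. By (8), $|C|+2w_E\le d$. Thus (a) holds because the process has stopped. In the situation of (b), no position in (4) is truncated, and $S(C\cup Z,\pi)=\Delta(Z,\sigma)$. □

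From now on we drop the primes from $\alpha'$ and $\beta'$. Choose $F\subseteq N'$ with $|F|=w_E$, to be used for padding, and let $T=N'\setminus F$. By (8), $|T|\ge n/2$.

For $j\in T$ and $1\le e\le E$ we construct a set $Z_j^e$ with
$$|Z_j^e|=w_e,\qquad j\in Z_j^e\subseteq F\cup\{l\in T:l\le j\}.\tag{9}$$
For $e\ge2$ we also construct an ordering $\sigma_j^e$ of $N'$.

Let $Z_j^1$ consist of $j$ and any $w_1-1$ elements of $F$. Now let $e\ge2$, and suppose that all sets with smaller superscript have been constructed. Write $w=w_{e-1}$ and $W=w_e=w^9$, and note that $\sum_{i<e}w_i\le2w$.

Fix $j\in T$. By Lemma 5(a), the set $\Gamma=\bigcup_{i<e}\Gamma(Z_j^i)$ has at most $2bw$ elements. For each $\rho\in\Gamma$ and each $i<e$, choose

- an *early set*: a set $Z_l^i$ maximizing $\alpha_\rho(Z_l^i)$ over $l\in T$ with $l<j$, if there is such an $l$;
- a *late set*: a set $Z_l^i$ maximizing $\alpha_\rho(Z_l^i)$ over all $l\in T$.

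The early sets contain at most $4bw^2$ tasks altogether, and so do the late sets. Let $L$ be the union of the early sets and the sets $Z_j^i\setminus\{j\}$, $i<e$. Then $j\notin L$ by (9), and
$$|L|\le6bw^2<W.$$
The ordering $\sigma_j^e$ lists

1. the tasks of $L$;
2. tasks of $F\setminus L$, until $W-1$ positions are filled;
3. the task $j$, in position $W$;
4. the tasks of the late sets that have not yet been listed;
5. all other tasks of $N'$.

There are enough tasks for the second item, because $|F|\ge W$. The fourth item ends by position $2W$. Let $Z_j^e$ be the set of the first $W$ tasks. Then (9) holds, and
$$\Delta(Z_j^e,\sigma_j^e)=0.\tag{10}$$

For $i<e$, the set $Z_j^i$ has a task in position $W$, so $\Delta(Z_j^i,\sigma_j^e)\ge W-w_i\ge W/2$. By Lemma 5, some $\rho\in\Gamma(Z_j^i)$ satisfies
$$\alpha_\rho(Z_j^i)\,\beta_\rho(\sigma_j^e)\ge\frac{w_e}{2bw_i}.\tag{11}$$
Fix one such index and call it the *witness* $\rho(j,i,e)$.

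**Lemma 6** *Let $\rho=\rho(j,i,e)$, $l\in T$ and $i'<e$. Then*
$$\alpha_\rho(Z_l^{i'})\le4b\,w_iw_{i'}\,\alpha_\rho(Z_j^i).\tag{12}$$
*If moreover $l<j$, then*
$$\alpha_\rho(Z_l^{i'})\le\frac{12b^2}{w_{e-1}^5}\,\alpha_\rho(Z_j^i).\tag{13}$$

*Proof* Keep the notation $w=w_{e-1}$ and $W=w_e$. Let $Z$ be the late set chosen for $\rho$ and $i'$ in the construction of $\sigma_j^e$. It has $w_{i'}$ tasks, all within the first $2W$ positions. By its maximality and Lemma 5(b),
$$\alpha_\rho(Z_l^{i'})\beta_\rho(\sigma_j^e)\le\alpha_\rho(Z)\beta_\rho(\sigma_j^e)\le\Delta(Z,\sigma_j^e)\le2Ww_{i'}.$$
Dividing by (11) gives (12).

If $l<j$, use the early set instead. It has at most $w$ tasks, all within the first $6bw^2$ positions. Therefore
$$\alpha_\rho(Z_l^{i'})\beta_\rho(\sigma_j^e)\le6bw^3.$$
Dividing by (11) gives a ratio of at most $12b^2w^3w_i/W\le12b^2/w^5$. □

**Lemma 7** *Let $j,l\in T$ be distinct, and let $\max\{i,i'\}<\min\{e,e'\}$. Then $\rho(j,i,e)\ne\rho(l,i',e')$.*

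*Proof* By symmetry assume that $l<j$, and put $w=w_{e-1}$. Suppose that both witnesses equal $\rho$. Apply (12) to the witness $\rho(l,i',e')$, and then (13) to the witness $\rho(j,i,e)$. Since $w_i,w_{i'}\le w$ and $w\ge4b$, we obtain
$$\alpha_\rho(Z_j^i)\le4bw^2\,\alpha_\rho(Z_l^{i'})\le\frac{48b^3}{w^3}\,\alpha_\rho(Z_j^i)\le\frac34\,\alpha_\rho(Z_j^i).$$
This is impossible, because $\alpha_\rho(Z_j^i)>0$ by (11). □

We can now prove the main result.

**Theorem 8** *Let $1\le d\le n$, and let $E\ge2$ be an integer with $(4En/d)^{9^E}\le d$. Then*
$$\operatorname{xc}(P(n,d))\ge\operatorname{rk}_+S\ge\frac n4\log E.$$

*Proof* The first inequality is (5). For the second, assume (7) and carry out the construction above. For $j\in T$ and each index $\rho$, put
$$X_\rho^j=\{i:\rho=\rho(j,i,e)\text{ for some }e\},\qquad Y_\rho^j=\{e:\rho=\rho(j,i,e)\text{ for some }i\}.$$
These two sets are disjoint. Indeed, by (11) a common element $e$ would give $\alpha_\rho(Z_j^e)>0$ and $\beta_\rho(\sigma_j^e)>0$, contrary to (10) and Lemma 5(b). Every pair $i<e$ has a witness, so Lemma 2 gives
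$$\sum_\rho\bigl(|X_\rho^j|+|Y_\rho^j|\bigr)\ge E\log E\qquad(j\in T).\tag{14}$$

Now fix $\rho$. Lemma 7 with $i=i'$ shows that the sets $X_\rho^j$, $j\in T$, are pairwise disjoint. With $e=e'$ it shows the same for the sets $Y_\rho^j$. Hence
$$\sum_{j\in T}\bigl(|X_\rho^j|+|Y_\rho^j|\bigr)\le2E.\tag{15}$$
Summing (14) over $j$ and (15) over $\rho$ yields $|T|\,E\log E\le2Em$. Since $|T|\ge n/2$, we get $m\ge\frac n4\log E$, which contradicts (7). □

**Corollary 9** *Let $n\to\infty$ and $d=d(n)\le n$.*

(a) *If $d=n^{1-o(1)}$, then $\operatorname{xc}(P(n,d))/n\to\infty$.*

(b) *If $d\ge n/2^{\sqrt{\log n}}$, then $\operatorname{xc}(P(n,d))\ge(\frac14-o(1))\,n\log\log\log n$.*

*Proof* In (a), the left-hand side of (6) is $n^{o(1)}$ for each fixed $E$. So (6) holds for large $n$.

In (b), take $E=\lfloor\frac18\log\log n\rfloor$. Then $9^E\le(\log n)^{0.4}$, and $\log(4En/d)\le2\sqrt{\log n}$ for large $n$. The logarithm of the left-hand side of (6) is thus at most $2(\log n)^{0.9}$, which is eventually less than $\log d$. □

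By Proposition 4, the polytope $P(n,\lfloor n/\log n\rfloor)$ has $2^{O(n)}$ faces, and yet it has no formulation of linear size.

The bound extends to the general identical tasks of [12]. Let every task have length $p_0>0$ and a start time in $[r_0,r_1]$, where $r_1=r_0+dp_0$. Require that at most $\delta$ tasks run at any time before $r_1$, where $\delta\ge1$ is an integer. Impose no limit from $r_1$ on.

**Corollary 10** *If $\delta d\le n/2$ and (6) holds for an integer $E\ge2$, then the convex hull of these schedules has extension complexity at least $\frac n8\log E$.*

*Proof* Sort the start times of a set of tasks as $t_1\le t_2\le\cdots$. For $i>\delta$, either $t_i=r_1$ or $t_i\ge t_{i-\delta}+p_0$. Hence the inequalities of [12],
$$s(K)\ge\sum_{i=1}^{|K|}\Bigl(r_0+p_0\Bigl\lfloor\frac{i-1}\delta\Bigr\rfloor\Bigr),$$
remain valid for $|K|\le\delta d$.

Fix $\delta-1$ tasks at each start time $r_0+(u-1)p_0$, $1\le u\le d$. There remain $n'\ge n/2\ge d$ tasks. For an ordering $\pi$ of them, start task $j$ at $r_0+(\min\{\pi(j),d+1\}-1)p_0$.

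Take a set $K$ of at most $d$ remaining tasks, and add to it the fixed tasks of the first $|K|$ periods. The slack of the resulting inequality is $p_0S(K,\pi)$, where $S$ is formed for $n'$ tasks. Condition (6) also holds for $n'$. The set of schedules is a finite union of polytopes, so Lemma 1(a) and Theorem 8 apply. □

## 5 A linear formulation for short horizons

It is not enough for the lower bound that $d$ tends to infinity. Consider the matrix
$$U(K,A)=\min\{|K|,|A|\}-|K\cap A|,\qquad K,A\subseteq N,\quad |K|,|A|\le d.$$
The next statement is proved in the Appendix.

**Lemma 11** *If $q\ge2d$ is a prime with $q^8\ge n$, then $\operatorname{rk}_+U\le q^8+13d^5q^7$.*

**Theorem 12** *If $d=o(n^{1/40})$, then $\operatorname{xc}(P(n,d))\le(2+o(1))n$.*

*Proof* We apply Lemma 1(b) to (1). The first $n+1$ rows contribute at most $n+1$ to the nonnegative rank. By (2), the slack of any other row at a schedule is
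$$\sum_{u=1}^d\bigl(\min\{|K|,u\}-\min\{|K|,|A_u|\}\bigr)+\sum_{u=1}^dU(K,A_u).$$
The first sum is nonnegative and depends on $K$ only through $|K|$. The second is a sum of columns of $U$. Hence
$$\operatorname{xc}(P(n,d))\le n+1+d+\operatorname{rk}_+U.$$
Let $q$ be the least prime with $q^8\ge n$. By the prime number theorem, $q=(1+o(1))n^{1/8}$. Then $q\ge2d$ for large $n$, and $d^5q^7=o(n)$. Lemma 11 completes the proof. □

## 6 Conclusions

A symmetric submodular representation can always be shortened to $O(n\log n)$ inequalities. We have shown that it cannot always be shortened to the size suggested by its number of faces. Identical tasks with one overflow period already give a counterexample, and the obstruction applies to every linear extended formulation.

We have not determined the exact order of $\operatorname{xc}(P(n,d))$ in the range of Corollary 9. Our results also do not locate the transition from linear to superlinear size, beyond placing it between $d=o(n^{1/40})$ and $d=n^{1-o(1)}$.

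## Appendix

We prove Lemma 11. The proof uses many partitions of the tasks into cells, and lets all of them share one family of $q^8$ rank-one matrices. Sharing of rank-one terms also underlies the savings for Cartesian products in [11], through a different construction. The notation below is local to this appendix.

*Proof* Let $\mathbb F$ be the field with $q^2$ elements, and regard $N$ as a subset of $\mathbb F^4$. Choose $2d^2$ distinct vectors of the form $(1,t,t^2,t^3)$, and call them $u_1,\dots,u_{d^2},v_1,\dots,v_{d^2}$. Any four or fewer of them are linearly independent. Hence a given vector can be written as $yu_a+zv_c$ with $y\ne0$ for at most one index $a$.

A set $K$ has fewer than $d^2$ pairs of elements. We can therefore choose $a=a(K)$ so that no difference of two elements of $K$ equals $yu_a+zv_c$ with $y\ne0$, for any $c$. Likewise, choose $c=c(A)$ so that no difference of two elements of $A$ equals $yu_a+zv_c$ with $z\ne0$, for any $a$.

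View $\mathbb F$ as an affine plane of order $q$, and select $2d$ of its parallel classes. They contain $2dq$ lines in total. Put $\eta=1/(2d)$. Let $h(y)$ be the fraction of the selected classes in which $0$ and $y$ lie on the same line. Then $h(0)=1$, and $0\le h(y)\le\eta$ for $y\ne0$. With $\iota$ the indicator function of $0$, the functions
$$\varphi=\iota+2\eta-(1+2\eta)h,\qquad \psi=h-\iota$$
are nonnegative and vanish at $0$.

Let $\mathbf e_p$ be the real unit vector indexed by $p\in\mathbb F^4$, and define
$$\xi_K=\sum_{j\in K}\sum_{y\in\mathbb F}\varphi(y)\,\mathbf e_{j+yu_{a(K)}},\qquad \zeta_A=\sum_{j\in A}\sum_{z\in\mathbb F}\psi(z)\,\mathbf e_{j+zv_{c(A)}}.$$
The matrix $\langle\xi_K,\zeta_A\rangle$ has nonnegative rank at most $q^8$. It remains to factorize $U(K,A)-\langle\xi_K,\zeta_A\rangle$. We do so separately on each of the $d^4$ blocks on which $a=a(K)$ and $c=c(A)$ are fixed.

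Call the $q^4$ cosets of $\mathbb Fu_a+\mathbb Fv_c$ *cells*. Give each cell coordinates $(y,z)$ along $u_a$ and $v_c$. Let $\kappa$ and $\lambda$ be the numbers of elements of $K$ and $A$ in a cell. If both are positive, the choice of $a$ and $c$ shows that these elements form sets $\{y_0\}\times K'$ and $A'\times\{z_0\}$, respectively. For such a cell, let $I$ and $J$ be the indicators of $y_0\in A'$ and $z_0\in K'$, and put
$$\Phi=\sum_{y\in A'}h(y-y_0),\qquad \Psi=\sum_{z\in K'}h(z-z_0),\qquad G=\Psi-J.$$
Note that $0\le G\le\eta\kappa\le\frac12$.

The cell contributes $IJ$ to $|K\cap A|$. Its contribution to $\langle\xi_K,\zeta_A\rangle$ is
$$\sum_{y\in A'}\varphi(y-y_0)\sum_{z\in K'}\psi(z-z_0)=\bigl(I+2\eta\lambda-(1+2\eta)\Phi\bigr)G.$$
Cells that miss $K$ or $A$ contribute to neither. Consequently,
$$U(K,A)-\langle\xi_K,\zeta_A\rangle=\Bigl(\min\{|K|,|A|\}-\sum_{\text{cells}}\min\{\kappa,\lambda\}\Bigr)+\sum_{\text{cells with }\kappa,\lambda\ge1}D,\tag{16}$$
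where
$$D=\min\{\kappa,\lambda\}-IJ-\bigl(I+2\eta\lambda-(1+2\eta)\Phi\bigr)G.$$

The first term of (16) equals $\sum\max\{\kappa-\lambda,0\}$ if $|K|\le|A|$, and $\sum\max\{\lambda-\kappa,0\}$ otherwise. The contribution of one cell depends on $K$ only through $(|K|,\kappa)$. Its nonnegative rank is therefore at most $(d+1)^2\le dq^3$.

For $D$ we distinguish two sets of columns. Both identities below follow by substituting $\Psi=G+J$.

*Case 1* $\lambda=1$. Here $I\le\Phi\le1$, and
$$D=(\Phi-I)\Psi+\Phi(1-J)+(1-\Phi)(1-2\eta G).$$
All factors are nonnegative.

*Case 2* $\lambda\ge2$. Here
$$D=(1-I)\Psi+(1+2\eta)\Phi G+\bigl[\min\{\kappa,\lambda\}-J-(1+2\eta\lambda)G\bigr].$$
Since $(1+2\eta\lambda)G\le1$, the bracket is nonnegative if $J=0$ or $\kappa\ge2$. If $J=\kappa=1$, then $G=0$ and the bracket is zero.

We now bound the nonnegative ranks of the factors.

- The factors $1-I$ and $\Phi-I$ depend on $K$ only through $y_0$. The factors $G$, $1-J$ and $1-2\eta G$ depend on $A$ only through $z_0$. Each has nonnegative rank at most $q^2$.
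- We have $\Phi=\eta\sum_{\ell\ni y_0}|A'\cap\ell|$, where $\ell$ runs over the selected lines. So $\Phi$ has nonnegative rank at most $2dq$, and so does $\Psi$. In Case 1 the same bound holds for $1-\Phi=\eta\sum_{\ell\ni y_0}(1-|A'\cap\ell|)$.
- The bracket depends on $A$ only through $(z_0,\lambda)$. Its nonnegative rank is at most $dq^2$.

Each of the six terms in Cases 1 and 2 thus has nonnegative rank at most $2dq^3$. One cell contributes at most $13dq^3$ to the nonnegative rank of (16). There are $q^4$ cells in each of $d^4$ blocks, which gives $13d^5q^7$. □
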